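# The Cost of Locality in Generalized Independent Component Analysis Over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized independent component analysis (ICA) seeks an invertible recoding of a finite alphabet vector whose components are as independent as possible. In its constrained version, each output may depend on at most $r$ inputs. We determine the cost of this constraint for Markov sources in terms of one parameter $\rho$, the ratio between the varentropy of the source and the largest varentropy of independent symbols with the same entropy. If the $r$ inputs must be adjacent, the minimal total correlation per symbol is $\big((\sqrt\rho-1)_+^2+o(1)\big)/(2r)$ nats. If they may be chosen freely, it is at most $r^{-2+o(1)}$, and this exponent is optimal whenever $\rho>1$. For such sources, $r$ well placed connections therefore do the work of a window of length about $r^2$. The lower bounds hold for all invertible transformations, with no assumption on the inverse. The construction with free connections is based on a finite affine plane.

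## I. Introduction

A factorial code is a lossless representation of data by statistically independent components. Barlow et al. [1] proposed to search for one by minimizing the sum of marginal entropies over all invertible transformations. Painsky, Rosset and Feder [2] studied this problem as a generalization of ICA over finite alphabets, and gave exact and approximate algorithms for it.

An unrestricted transformation of $n$ symbols is a table of exponential size, and each of its outputs may depend on the whole input. For this reason, [2, Sec. V] introduces a constrained problem in which every output depends on at most $r$ inputs. In [2, Sec. VI-C] these inputs are taken to be adjacent, and $r$ is proposed as a way to trade the centralization of a distributed encoder against its rate. The trade-off itself is not quantified there.

In this work we quantify it for Markov sources of any finite order. For adjacent inputs we find the exact leading constant. For arbitrary inputs we find the optimal exponent whenever that constant is positive. The obstacle turns out to be the fluctuation of the information content of the source, which may be larger than independent symbols can carry.

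Section II reviews related work. Section III states the results and collects the tools. Section IV proves the lower bounds, and Sections V and VI present the two constructions. Section VII discusses source coding. Three technical lemmas are proved in the Appendix.

## II. Previous Work

For binary vectors and $r=2$, Painsky et al. [2] observe that the admissible transformations are linear, and count those with a cyclic pattern. For larger $r$ they outline a search procedure and leave its analysis open. In [3] they show that the unconstrained redundancy is bounded on average over the simplex, but linear in $n$ in the worst case. Their worst case is a mixture of sources with different entropies. Our lower bounds hide such a mixture behind the local statistics of a Markov source.

Varentropy governs second order terms in lossless compression [4] and in the conversion of one memoryless source to another [5]. The earlier result closest in spirit to ours is due to Harvey and Peres [6], and is developed further by Gabor [7]. They show that a finitary code between Markov chains with equal entropies and different varentropies has a coding length with infinite moment of order $1/2$. That setting has unbounded windows and an exactly prescribed output law. Ours has bounded fan-in, and the output law is optimized.

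In another line of work, locality is imposed on the encoder [8], [9] or on the decoder [10] of a source code. These works measure code length and allow errors or distortion. Here the transformation must be invertible on every word, and our lower bounds rely on this. We know of no earlier result that determines the order of the constrained redundancy for a source with memory for which it is positive.

Our constructions borrow several ideas. Moving surplus digits between positions goes back to Meshalkin's code, described in [6]. Passing on a remainder with an arbitrary integer range appears in Pătraşcu's spill-over representation [11]. Erasing an intermediate value by recomputing it is due to Bennett [12].

## III. Constrained Generalized Independent Component Analysis

Logarithms are natural, $y_+=\max(y,0)$, and $[T]=\{0,\dots,T-1\}$. The *information* of a discrete random variable $Z$ is $\imath(Z)=-\ln P_Z(Z)$. Its mean is the entropy and its variance is the varentropy.

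### A. Problem Formulation

Let $\underline X=(X_1,\dots,X_n)$ be drawn from a stationary Markov source of order $\kappa$ over $[q]$. We assume that its chain of states ($\kappa$-tuples of positive probability) is irreducible and aperiodic, with stationary law $\pi$. Let $H$ be the entropy rate and let $V=\lim_n \operatorname{Var}\imath(\underline X)/n$. We assume $V>0$, which implies $0<H<\ln q$.

For a bijection $g$ of $[q]^n$, the total correlation of $\underline Y=g(\underline X)$ is
$$C(\underline Y)=\sum_{i=1}^n H(Y_i)-H(\underline X).$$
Define
$$\delta(r)=\limsup_{n\to\infty}\frac1n\min_g C(\underline Y),$$
where the minimum is over bijections in which each $Y_i$ depends on at most $r$ components of $\underline X$. Define $\delta_{\rm adj}(r)$ in the same way, requiring these components to lie in a window of $r$ cyclically consecutive positions. The window of each output may be placed anywhere.

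Let $\mathcal K$ be the convex hull of the (entropy, varentropy) pairs of all laws on $[q]$. Let $V_q(h)=\max\{v:(h,v)\in\mathcal K\}$, and put
$$V_*=V_q(H),\qquad \rho=V/V_*.$$
The function $V_q$ is concave, and it is positive and continuous on $(0,\ln q)$.

### B. Main Results

**Theorem 1.** *For every source as above,*
$$\lim_{r\to\infty} r\,\delta_{\rm adj}(r)=\tfrac12(\sqrt\rho-1)_+^2 .$$
*The limit is attained by transformations of the form $Y_i=f_i(X_i,\dots,X_{i+r-1})$, with indices modulo $n$. If $\rho<1$, then moreover $\delta_{\rm adj}(r)\le r^{-2+o(1)}$.*

**Theorem 2.** *For every source as above, $\delta(r)\le r^{-2+o(1)}$. If $\rho>1$, there is also a constant $c>0$ such that $\delta(r)\ge c\,r^{-2}$ for all $r$.*

The lower bounds hold with $\liminf_n$ in place of $\limsup_n$.

### C. Blocks of a Markov Source

Let $L$ be a large block length. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$, and $\approx$ denotes equality up to a negligible term. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We put
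$$w=\ln^2L,\qquad \varepsilon=e^{-w},$$
so every fixed positive power of $\varepsilon$ is negligible.

The first $\kappa$ symbols form a state $S_0$. Cut the following symbols into blocks of length $L$, leaving fewer than $L$ over. Let $S_j$ be the last $\kappa$ symbols of block $j$, and put
$$I_j=-\ln P(\text{block } j\mid S_{j-1}),\qquad \xi_j=(I_j-LH)/\sqrt L .$$
Then $\mathbb EI_j=LH$, $I_j=O(L)$, and $I_j$ takes polynomially many values. Given the states, the blocks are independent.

Conditioning on $S_{j-1}=s,\ S_j=s'$ is denoted by $s,s'$. The Perron–Frobenius theorem for the tilted transition matrix gives, for small $\theta$,
$$\ln\mathbb E\big[e^{\theta(I_j-LH)}\mid s,s'\big]=LV\theta^2/2+O(L|\theta|^3+|\theta|)+o(1).$$
We use the following standard consequences of this formula and of geometric mixing.

* **(M1)** Given $s,s'$, the variable $\xi_j$ converges to $\mathcal N(0,V)$ with all moments.
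* **(M2)** If $z\to\infty$ and $z=O(\ln L)$, then $P(\pm\xi_j>z\mid s,s')=e^{-(1+o(1))z^2/(2V)}$. This follows from the Gärtner–Ellis theorem [13].
* **(M3)** $P(S_j=s'\mid S_{j-1}=s)\approx\pi(s')$, and $\mathbb E[I_j\mid s,s']\approx LH+\nu_1(s)+\nu_2(s')$ for fixed functions $\nu_1,\nu_2$. Indeed, each half of the block depends negligibly on the more distant state.

We may generate the source by first drawing the states, and then drawing block $j$ from an independent standard normal $G_j$ by the quantile transform, with its values ordered by $I_j$. By (M1), this *quantile representation* satisfies
$$\mathbb E(\xi_j-\sqrt V G_j)^2\to0. \tag{1}$$

### D. Gates and Reference Laws

A *register* is a string of symbols of fixed length. A *gate* permutes the possible contents of some registers. The permutation may depend on other registers, its *controls*, which it leaves unchanged. A composition of gates is a bijection on all words. Every partial injection of a finite set into itself extends to a permutation, so it suffices to specify a gate on a set of overwhelming probability.

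All discrete variables in our gates take at most $e^{\mathrm{poly}(L)}$ values. We say that $Z$ can be *matched* to $Z'$ if there is an injection $\phi$, defined at $Z$ w.o.p., such that $\ln P_{Z'}(\phi(z))\approx\ln P_Z(z)$ uniformly on its domain. The law of $\phi(Z)$ is then negligibly far from that of $Z'$ in total variation. Each output will depend on polynomially many gates, so we may analyze it as though these laws were equal.

**Lemma 1.** *If $Z$ and $Z'$ can be coupled so that $\imath(Z)\approx\imath(Z')$ w.o.p., then $Z$ can be matched to $Z'$.*

*Proof.* Take a negligible $\beta$ such that $|\imath(Z)-\imath(Z')|\le\beta^2$ except with probability $\beta$. Partition $\mathbb R$ into intervals of length $\beta$. Averaging over the offset gives a partition that separates the two informations with probability at most $2\beta$. Within each interval, pair off as many values as possible. If the interval has masses $p$ and $p'$, the unpaired mass of $Z$ is at most $(p-e^{-\beta}p')_+$. These terms sum to at most $3\beta$. ∎

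The next lemma splits a variable into a *head* with a prescribed law and $m$ uniform *tails*.

**Lemma 2.** *Let $v$ have negligible atoms and linearly ordered values, and let $m\le\mathrm{poly}(L)$. Generate $\imath(Z)$ and $v$ from one uniform variable by their quantile functions. Suppose that for some $y_0$, w.o.p., $\imath(v)\le y_0$ and $y_0+mw/2\le\imath(Z)\le \mathrm{poly}(L)$. Then there is an integer function $T(v)$ such that w.o.p.*
$$\imath(Z)\approx\imath(v)+m\ln T(v).$$
*Moreover, $Z$ can be matched to $(v,t^1,\dots,t^m)$, where given $v$ the tails $t^i$ are independent and uniform on $[T(v)]$.*

*Proof.* Each value of $v$ occupies a subinterval of $(0,1)$ of length at most $\beta^2$, for some negligible $\beta$. Outside a negligible set, the quantile function $F$ of $\imath(Z)$ is monotone and polynomially bounded. There it varies by more than $\beta$ on at most $\mathrm{poly}(L)/\beta$ subintervals, whose total length is negligible. Let $F(v)$ be its value at the midpoint of the subinterval of $v$, and set $T(v)=\lceil e^{(F(v)-\imath(v))/m}\rceil$. The rounding is negligible w.o.p., and Lemma 1 applies. ∎

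To bound marginal entropies we use a product *reference law* $Q$. If $\mathcal G$ holds w.o.p., then conditioning on $\mathcal G$ and applying Gibbs' inequality gives
$$H(Y_i)\le \mathbb E[-\ln Q_i(Y_i);\mathcal G]+\text{negligible}. \tag{2}$$
We call $-\ln Q_i(Y_i)$ the *cost* of $Y_i$.

For $0<U<V_*$, the point $(H,U)$ is interior to $\mathcal K$, because $\mathcal K$ contains $(0,0)$, $(\ln q,0)$ and $(H,V_*)$. Hence a finite list of strictly positive laws on $[q]$ has the following property.

* **(P)** For all $(h,v)$ in a neighborhood of $(H,U)$ and all $n'$, some product of $n'$ laws from the list has entropy $n'h+O(1)$ and varentropy $n'v+O(1)$.

## IV. Lower Bounds via a Test Source

We build a second source that no single output can distinguish from $\underline X$. It is a mixture of sources with slightly different entropy rates, and this forces the marginal entropies up. Call two distinct blocks *linked* if some output depends on symbols of both.

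**Lemma 3.** *Let $x\in(0,1)$ and $\gamma>0$. There are $L,\eta,\tau_0>0$ such that the following holds for all large $n$, all bijections $g$ and all $0<\tau\le\tau_0$. Let $\mathcal B$ be a set of $B\ge(1-\eta)n/L$ blocks. Let $\Sigma$ be a positive definite matrix indexed by $\mathcal B$, with diagonal entries $1-\tau$, with entries $-\tau$ at linked pairs, and with*
$$-\ln\det\Sigma\le B\tau/(1-x).$$
*Then*
$$C(\underline Y)\ge\frac{n\tau}{2L}\Big(\rho-\frac1{1-x}-\gamma\Big).$$

*Proof.* Let $Q_i$ be the law of $Y_i$. Let $\hat H$ and $\hat V$ be the sums of the entropies and varentropies of these laws, so $\hat V\le nV_q(\hat H/n)$. We may assume $C(\underline Y)\le\rho n\tau$. Then $\hat H/n$ is as close to $H$ as we wish, once $\tau_0$ is small and $n$ is large.

Draw $\mu\sim\mathcal N(0,\tau)$ and $W\sim\mathcal N(0,\Sigma)$, independently of each other and of the source. In the quantile representation, replace $G_j$ by $G'_j=\mu+W_j$ for $j\in\mathcal B$. Call the result $\underline X'$, and let $\underline Y'=g(\underline X')$. The variables $G'_j$ that affect any one output are independent standard normals. Therefore $Y'_i$ has law $Q_i$.

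Put
$$b(\mu)=\mathbb E[-\ln P_{\underline X}(\underline X')\mid\mu]-H(\underline X).$$
The log-probability is a sum over blocks, plus boundary terms that are independent of $\mu$. Each summand keeps its law, and $\mathbb E[\mu\mid G'_j]=\tau G'_j$. Hence
$$\mathbb Eb(\mu)=0,\qquad \mathbb E[\mu\, b(\mu)]=B\tau\sqrt L\,\beta_L,$$
where $\beta_L=\mathbb E[\xi_jG_j]\to\sqrt V$ by (1).

Let $D_\mu$ be the relative entropy of $\mathcal N(\mu\mathbf 1,\Sigma)$ with respect to the standard normal law on $\mathbb R^B$. It is even in $\mu$, and $\mathbb ED_\mu=-\frac12\ln\det\Sigma$. Let $H_\mu$ be the entropy of $\underline Y'$ given the value of $\mu$. Since $g$ is a bijection, data processing gives
$$H_\mu\ge H(\underline X)+b(\mu)-D_\mu. \tag{3}$$

For $|\theta|\le\frac12$, apply Gibbs' inequality with the product law proportional to $\prod_i Q_i^{1/(1+\theta)}$. This gives
$$(1+\theta)H_\mu\le \mathbb E\Big[-\sum_i\ln Q_i(Y'_i)\,\Big|\,\mu\Big]+F(\theta), \tag{4}$$
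where
$$F(\theta)=(1+\theta)\sum_i\ln\sum_yQ_i(y)^{1/(1+\theta)}=\theta\hat H+\tfrac12\theta^2\hat V+O(n|\theta|^3).$$
The error is uniform in the $Q_i$, since $p^{2/3}|\ln p|^j$ is bounded on $(0,1]$ for $j\le3$.

Let $\lambda=\sqrt V/V_*$, take $L\ge4\lambda^2$, and choose
$$\theta=\lambda\mu L^{-1/2}\,\mathbf 1\{|\mu|\le1\}.$$
This is odd in $\mu$, so $\mathbb E\theta=\mathbb E[\theta D_\mu]=0$. Combining (3) and (4) and averaging over $\mu$ yields
$$C(\underline Y)\ge \mathbb E[\theta\, b(\mu)]-\mathbb ED_\mu-\tfrac12\hat V\,\mathbb E\theta^2-O(n\tau^{3/2}).$$
Since $|b(\mu)|=O(n)$, removing the indicator from the first term changes it by $O(n\mathbb E|\mu|^3)$. Thus
$$C(\underline Y)\ge B\tau\Big(\lambda\beta_L-\frac1{2(1-x)}\Big)-\frac{\lambda^2\tau\hat V}{2L}-O(n\tau^{3/2}).$$
We have $\lambda\beta_L\to\rho$ and $\lambda^2V_*=\rho$. The claim follows by choosing $L$ large, then $\eta$ and $\tau_0$ small. ∎

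In the next two subsections $\rho>1$ and $x=1-\rho^{-1/2}$.

### A. Adjacent Components

Let $\mathcal B$ consist of the blocks within the first $n-r$ positions. Put $m=\lceil r/L\rceil+1$ and $\tau=x/m$. The blocks of $\mathcal B$ that meet any one window lie among $m$ consecutive blocks.

The matrix $\mathrm{Id}_m-\tau\mathbf 1\mathbf 1^{T}$ is positive definite and exchangeable. It is therefore the covariance of any $m$ consecutive terms of a stationary Gaussian Markov chain of order $m-1$, its maximum entropy extension. Let $\Sigma$ be the covariance of $B$ terms of this chain. The conditional variance of each term given its predecessors is at least
$$\frac{1-m\tau}{1-(m-1)\tau}=\Big(1+\frac{\tau}{1-x}\Big)^{-1}.$$
Hence $-\ln\det\Sigma\le B\tau/(1-x)$, and Lemma 3 applies for large $r$. Letting $r\to\infty$ and then $\gamma\to0$ gives
$$\liminf_{r\to\infty} r\,\delta_{\rm adj}(r)\ge\frac x2\Big(\rho-\frac1{1-x}\Big)=\tfrac12(\sqrt\rho-1)^2 .$$

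### B. Arbitrary Components

Fix $\gamma<\rho-\sqrt\rho$. In the graph of linked blocks, the degrees sum to at most $nr^2$. Let $\Delta=\lceil2Lr^2/\eta\rceil$, and let $\mathcal B$ consist of the blocks of degree less than $\Delta$. Then $B\ge(1-\eta)n/L$ for large $n$.

Let $M$ be the identity plus the adjacency matrix on $\mathcal B$. Put $\tau=x/\Delta$ and $\Sigma=\mathrm{Id}-\tau M$. The eigenvalues of $\tau M$ lie in $[-x,x]$, where $-\ln(1-y)\le y+y^2/(1-x)$. Since $\operatorname{tr}M=B$ and $\operatorname{tr}M^2\le B\Delta$, we again have $-\ln\det\Sigma\le B\tau/(1-x)$.

Lemma 3 gives $\delta(r)\ge cr^{-2}$ for large $r$. As $\delta$ is nonincreasing, this holds for all $r$ after decreasing $c$.

## V. Adjacent Components via Spreading

In this construction each block keeps as much of its fluctuation in information as a product law can carry. It divides the rest equally among the next $m$ blocks. Fix $m\ge1$ and $U\in(0,V_*)$, and let $L\to\infty$.

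We need an estimate for ranks under a product law, of the kind used in the analysis of optimal lossless codes [4]. Words are ranked by decreasing probability, starting from 1. The proof is in the Appendix.

**Lemma 4.** *There are product laws $Q_L$ on $[q]^L$, with $-\ln Q_L=O(L)$, that have the following property. If a word $y$ has rank at most $e^\Lambda$ and $z=(\Lambda-LH)/\sqrt L$, then*
$$-\ln Q_L(y)\le\Lambda+\tfrac12\ln(2\pi LU)+\frac{z^2}{2U}+\eta_L(z).$$
*Here $0\le\eta_L(z)=O(1+z^2)$ uniformly in $L$, and $\eta_L\to0$ uniformly on bounded sets.*

### A. The Transformation

*Splitting.* In the quantile representation, define the head
$$h_j=\big\lceil\exp\big(LH-L^{2/3}+\sqrt{LU}\,G_j\big)\big\rceil,$$
with $G_j$ clipped to $[-\ln L,\ln L]$ in this formula. By the formula for the log-normal density, w.o.p.
$$\imath(h_j)=\ln h_j+\tfrac12\ln(2\pi LU)+\tfrac12G_j^2+o(1).$$
Given its two states, block $j$ has information $I_j+\ln\pi(S_j)+o(1)$.

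Apply Lemma 2 conditionally on these states, with $y_0=LH-L^{2/3}/2$. We obtain a gate, controlled by $S_{j-1}$ and $S_j$, that rewrites the other $L-\kappa$ symbols as a head and $m$ tails $t_j^1,\dots,t_j^m\in[T_j]$. Here $T_j$ is a function of $(S_{j-1},S_j,h_j)$. W.o.p. each tail fits in $\lceil L^{3/4}\rceil$ symbols, and the head fits in the rest because $H<\ln q$. We extend $T_j$ arbitrarily to all register contents and cap it by the capacity of a tail register.

*Routing.* Move $t_j^i$ to block $j+i$, cyclically over the blocks.

*Merging.* For $j$ running from the last block down to $m+1$, apply a gate to the $L$ symbols
$$(S_j,h_j,t^1_{j-1},\dots,t^m_{j-m}).$$
Its controls are the earlier states and heads that determine $T_{j-1},\dots,T_{j-m}$. These have not yet been merged. The gate lists the tuples with $\pi(S_j)>0$ and $t^i_{j-i}<T_{j-i}$ in increasing order of $h_j/\pi(S_j)$. It sends the $R$th tuple to the word of rank $R$ under $Q_L$.

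Every output depends on at most $(m+3)L$ positions before it and $L-1$ positions after it, cyclically. After a cyclic shift of the outputs, the transformation has the form stated in Theorem 1 for any $r\ge(m+4)L$.

### B. Its Redundancy

For any $y>0$, the number of pairs $(s,h)$ with $h\ge1$ and $h/\pi(s)\le y$ is $\sum_s\lfloor y\pi(s)\rfloor\le y$. So the rank of output block $j$ is at most
$$\frac{h_j}{\pi(S_j)}\prod_{i=1}^mT_{j-i}.$$
Put $A_j=LH-L^{2/3}+\sqrt{LU}G_j-\ln\pi(S_j)$. By the identity in Lemma 2, the logarithm of this bound is w.o.p. $\Lambda_j+o(1)$, where
$$\Lambda_j=A_j+\frac1m\sum_{i=1}^m\Big(I_{j-i}-A_{j-i}-\tfrac12G_{j-i}^2\Big)-\tfrac12\ln(2\pi LU).$$
By stationarity,
$$\mathbb E\Lambda_j=LH-\tfrac12-\tfrac12\ln(2\pi LU).$$
By (1), $(\Lambda_j-LH)/\sqrt L$ converges in mean square to
$$\sqrt U\,G_j+\frac{\sqrt V-\sqrt U}{m}\sum_{i=1}^mG_{j-i},$$
whose variance is $U+(\sqrt V-\sqrt U)^2/m$. Lemma 4 and uniform integrability now bound the expected cost of block $j$ by
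$$LH+\frac{(\sqrt{V/U}-1)^2}{2m}+o(1).$$

The unmerged symbols contribute $O(mL)$, independently of $n$, and $H(\underline X)\ge nH$. Taking $L=\lfloor r/(m+4)\rfloor$ gives
$$\limsup_{r\to\infty} r\,\delta_{\rm adj}(r)\le\frac{m+4}{2m}\big(\sqrt{V/U}-1\big)^2 .$$
Let $m\to\infty$ and $U\to\min(V,V_*)$. Together with Section IV-A, this proves the limit in Theorem 1. ∎

## VI. Arbitrary Components via an Affine Plane

Spreading applies a linear filter to the fluctuations of the blocks, and pays for every direction that the filter distorts. We now use a sparse matrix that distorts only one direction out of $k^2$.

Let $k$ be a power of two, and choose $d\le k$ parallel classes of lines in the affine plane over $GF(k)$. From now on, "line" means a line in one of these classes. Let $\Pi_p$ be the matrix that averages a function on the plane along the lines of class $p$. Lines of different classes meet in exactly one point, so $\Pi_p\Pi_{p'}$ is the global average for $p\ne p'$. It follows that
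$$\mathbf M=-\mathrm{Id}+2\sum_{p=1}^d\Pi_p \tag{5}$$
is symmetric, has eigenvalue $2d-1$ on the constants, and has only the eigenvalues $\pm1$ on their orthogonal complement. Each of its rows has at most $dk$ nonzero entries. The rest of this section realizes $\mathbf M$ inside an exact bijection.

### A. Parameters and Two Lemmas

Fix an integer $\alpha\ge4$ and a number $0<U<\min(V,V_*)$. Let $k$ be the least power of two with $k\ge L^\alpha$, and put
$$a=\sqrt{L(V-U)},\qquad d=\lceil a\rceil,\qquad \sigma=\frac a{2d-1}\le1,\qquad N=\lceil L^{2/3}\rceil .$$
A *row* consists of $k$ consecutive blocks, and a *square* of $k$ consecutive rows. We identify the blocks of each square with the points of the plane.

A *short register* has $\lceil\ln^3L\rceil$ symbols. The law $\mathrm{Geo}(\lambda)$ on a short register gives the nonnegative integer $h$ a probability proportional to $e^{-\lambda h}$. Its $q$-ary digits are independent. For $\lambda\in\{\varepsilon,\varepsilon^2\}$, its information is $\approx\lambda h+\ln(1/\lambda)$.

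Let $u$ be an integer variable with
$$P(u)=e^{-b_0-(\varepsilon u)^2/2}\quad\text{on } |\varepsilon u|\le\ln L,$$
where $b_0=O(w)$ normalizes the law. Put $b=b_0+(d+1)w$ and
$$\Psi(u)=b+a\varepsilon u+\tfrac12(\varepsilon u)^2,\qquad \Psi'(u)=b+\sigma\varepsilon u+\tfrac12(\varepsilon u)^2,$$
$$T'(u)=\big\lceil\exp\big((d+1)w+\sigma\varepsilon u+\varepsilon^{1/4}\big)\big\rceil .$$

The first lemma extracts such a variable from a source block. The second inserts one into a product law. Both are proved in the Appendix.

**Lemma 5.** *For large $L$ and all $s,s'$, the conditional law of $I_j$ given $s,s'$ can be coupled with $u$ so that*
$$\mathbb E[I_j\mid u,s,s']=\mathbb E[I_j\mid s,s']+\Psi(u)-\mathbb E\Psi(u).$$

**Lemma 6.** *Given $u$, let $t'$ be uniform on $[T'(u)]$. There is a variable $K$, independent of $(u,t')$, such that $(u,t',K)$ can be matched to $N$ independent $\mathrm{Geo}(\varepsilon)$ registers. The variable $K$ fits in $O(Nw)$ symbols, and $\imath(K)$ ranges in an interval of length $O(N^{0.6})$.*

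### B. The Transformation

**Step 1: blocks.** Couple each $I_j$ with a copy $u_j$ of $u$ by Lemma 5, independently given the states. Given these variables, draw independent uniform *packets*
$$t_j^0\in\big[\lceil e^{w-\sigma\varepsilon u_j}\rceil\big],\qquad t_j^1,\dots,t_j^d\in\big[\lceil e^{w+2\sigma\varepsilon u_j}\rceil\big].$$
Since $(2d-1)\sigma=a$, the joint information of $u_j$ and its packets is $\approx\Psi(u_j)$.

Let the *remainder* $R_j$ consist of the value of $I_j$ and a uniform integer with
$$\Big\lceil P(I_j\mid u_j,S_{j-1},S_j)\,P(S_j\mid S_{j-1})\,e^{I_j-\Psi(u_j)}\Big\rceil$$
possible values. The first factor is at least $\varepsilon$ w.o.p., because $I_j$ takes polynomially many values. So this number is w.o.p. $e^{LH+o(L)}$, and the rounding is negligible.

Given the two states, the joint information of $u_j$, the packets and $R_j$ is then w.o.p. $\approx I_j+\ln P(S_j\mid S_{j-1})$. This is the conditional information of the block. Lemma 1 provides a gate, controlled by the two states, that rewrites the other symbols of the block in this form.

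Since $H<\ln q$, the remainder fits in $L-\kappa-\lceil L^{3/4}\rceil$ symbols w.o.p. The other $\lceil L^{3/4}\rceil$ symbols hold $u_j$, the packets, and zeros. All new registers below are taken from these zeros, using $O(N\ln^3L)$ symbols per block. Notice that the $u_j$ are i.i.d. and independent of the states.

**Step 2: rows.** Let $Z_i$ collect the states and remainders of row $i$. Its *context* consists of the state preceding the row and the variables $u_j$ of the row. Given the context, the information of $Z_i$ is w.o.p. negligibly far from
$$D_i=\sum_{j\in\text{row } i}\big(I_j-\Psi(u_j)\big).$$
Put $\bar D=\mathbb ED_i=k(LH-\mathbb E\Psi(u))$. We claim that there is a number $\bar s^2=(U+o(1))kL$ such that
$$\mathbb E\,W_2^2\Big(\mathrm{Law}(D_i\mid\text{context}),\ \mathcal N(\bar D,\bar s^2)\Big)=O(L^2). \tag{6}$$
Here $W_2$ is the least root mean square difference over all couplings. It is attained by the quantile coupling.

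We use Rio's theorem [14] in the following form. If independent centered summands satisfy $\mathbb E\zeta_j^4\le M^2\,\mathbb E\zeta_j^2$, then their sum is within $O(M)$ in $W_2$ of the centered normal law with the same variance. The implied constant is absolute.

To prove (6), condition on all states and all $u_j$. The summands of $D_i$ are then independent and $O(L)$. So $D_i$ is within $O(L)$ of the normal law with its conditional mean and variance. We treat these two parameters in turn.

* The conditional variance is $\sum_j v_j$, where $v_j=\operatorname{Var}(I_j\mid u_j,S_{j-1},S_j)=O(L^2)$. By Lemma 5 and (M1), $\mathbb Ev_j=(V+o(1))L-\operatorname{Var}\Psi(u)=(U+o(1))L$. By mixing,
$$\mathbb E\Big(\sqrt{\textstyle\sum_j v_j}-\sqrt{k\,\mathbb Ev_j}\Big)^2\le\frac{\operatorname{Var}\sum_jv_j}{k\,\mathbb Ev_j}=O\Big(\frac{\mathbb Ev_j^2}{\mathbb Ev_j}\Big)=O(L^2).$$
* By Lemma 5, the conditional mean does not depend on the $u_j$. By (M3) it equals $\bar D+\sum_j(\nu_1+\nu_2)(S_j)+O(1)$. Given the context, the states of the row are negligibly far from i.i.d. with law $\pi$. By Rio's theorem again, this mean is within $O(1)$ of a fixed normal law with mean $\bar D$ and variance $O(k)$.

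The triangle inequality gives (6).

Now define a head for the row,
$$\mathbf v_i=\big((K_j,h_j)_{j\in\text{row } i},\ \mathbf z_i\big),$$
with independent components. Each $K_j$ is as in Lemma 6, and each $h_j$ is $\mathrm{Geo}(\varepsilon)$. The word $\mathbf z_i$ has a product law and occupies the positions of the states and remainders. Each pair $(K_j,h_j)$ has entropy and varentropy $o(L)$. By (P), we can choose the law of $\mathbf z_i$ so that $\imath(\mathbf v_i)$ has mean $\bar D-kw+O(1)$ and variance $\bar s^2+O(1)$. By Rio's theorem, $\imath(\mathbf v_i)+kw$ is within $O(L)$ of $\mathcal N(\bar D,\bar s^2)$.

Since $k\ge L^4$, the Hoeffding and Bernstein inequalities show that w.o.p. both $D_i$ and $\imath(\mathbf v_i)+kw$ are within $k$ of $\bar D$. Order the values of $\mathbf v_i$ by information. For all contexts outside a negligible set, Lemma 2 applies with $m=k$. It gives a gate, controlled by the context, that rewrites $Z_i$ as $\mathbf v_i$ and $k$ tails in $[T_i]$. Here $T_i$ is a function of the context and $\mathbf v_i$.

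Write $T_i=e^{w+c_i/k}$. After changing $T_i$ on a negligible event, we have $|c_i|\le3k$. The identity in Lemma 2 and the two normal approximations give
$$H(\mathbf v_i)+kw+\mathbb Ec_i\approx\bar D,\qquad \mathbb Ec_i^2=O(L^2). \tag{7}$$
The law of $\mathbf v_i$ does not depend on the context. Hence $\mathbf v_i$ is independent of all the $u_j$, all packets, and all earlier rows.

**Step 3: passing on the tails.** Assign the $k$ tails of row $i$ to the $k$ registers $h_j$ of row $i+1$. Replace each pair $(h_j,\text{tail})$ by $(h_jT_i+\text{tail},\,0)$. This gate is controlled by $\mathbf v_i$ and the context of row $i$.

We perform Steps 2 and 3 together, one row at a time, from the last row of the whole sequence to the first. All controls are then intact when they are needed. The last row keeps its tails.

**Step 4: squares.** Give each line $\ell$ a short register $f_\ell$. For each class $p$, choose a line $\ell_p$ and a short register $o_p$. Write $u(\ell)=\sum_{j\in\ell}u_j$. Additions are modulo the capacity of a short register. Floors and ceilings are applied to representatives of least absolute value. Apply the following gates in order.

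1. Add $\lfloor2u(\ell)/k\rfloor$ to each $f_\ell$.
2. Add $kf_{\ell_p}-u(\ell_p)$ to each $o_p$.
3. For each line $\ell$, of class $p$ say, rewrite its $k$ packets $t_j^p$ injectively as $k$ packets in $[T_\ell]$, where $T_\ell=\lceil\exp(w+\sigma\varepsilon f_\ell+2\sqrt\varepsilon)\rceil$. The controls are $f_\ell$ and the $u_j$ on $\ell$.
4. For each block, put $u'_j=-u_j+\sum_{\ell\ni j}f_\ell$, and combine its $d+1$ packets injectively into one integer $t'_j\in[T'(u'_j)]$. The controls are $u_j$ and these $f_\ell$.
5. Replace each $u_j$ by $u'_j$.
6. For each line $\ell$ of class $p$, subtract $\big\lceil2\big(u'(\ell)-u'(\ell_p)+o_p\big)/k\big\rceil$ from $f_\ell$.

W.o.p. the registers $f_\ell$ and $o_p$ start at zero and no overflow occurs. In that case gate 3 has enough room, because the old packet ranges have product at most $\exp\big(k(w+2\sigma\varepsilon u(\ell)/k+\sqrt\varepsilon)\big)\le T_\ell^k$. Gate 4 has enough room because $3(d+1)\sqrt\varepsilon\le\varepsilon^{1/4}$. Both gates fill all but a negligible fraction of their ranges.

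Gate 6 reads values that depend on the entire square, but this dependence cancels. For every input word, modulo the register capacity,
$$u'(\ell)=kf_\ell-u(\ell)+\sum_{\ell'\text{ in other classes}}f_{\ell'} .$$
The last sum is the same for $\ell$ and $\ell_p$. Therefore
$$u'(\ell)-u'(\ell_p)+o_p=kf_\ell-u(\ell)+(\text{initial content of } o_p). \tag{8}$$
So the final content of $f_\ell$ depends only on the $u_j$ along $\ell$ and on the initial contents of $f_\ell$ and $o_p$.

Moreover, gate 6 resets $f_\ell$ to zero w.o.p. Indeed, write $u(\ell)=(k/2)f_\ell+y$ with $0\le y<k/2$. Then (8) equals $(k/2)f_\ell-y$, and the ceiling equals $f_\ell$.

**Step 5: blocks again.** Apply the matching of Lemma 6 to $(u'_j,t'_j,K_j)$ in each block, leaving zeros in the vacated registers.

We must check that this triple lies in the domain of the matching w.o.p. By the Gaussian tail bound and Hoeffding's inequality, w.o.p.
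$$|\varepsilon u_j|\le\tfrac12\ln L,\qquad |\varepsilon(u'_j+u_j)|\le1/\ln L .$$
Fix all the other $u_{j'}$. Then $u'_j$ is within $d$ of a constant minus $(1-2d/k)u_j$. So each value $y$ of $u'_j$ arises from $O(d)$ values of $u_j$. On the displayed event, each of these has probability at most $e\,P(u=y)$.

Given all the $u_{j'}$, the packets arriving from different lines are independent. Since gates 3 and 4 nearly fill their ranges, each value of $t'_j$ has conditional probability at most $2/T'(u'_j)$. Finally, $K_j$ is independent of both variables. Outside a negligible event, the law of the triple is thus at most $O(d)$ times the law in Lemma 6. This proves the required statement.

### C. Its Redundancy

We use (2) with the following reference law:

* its own product law for $\mathbf z_i$;
* $\mathrm{Geo}(\varepsilon^2)$ for each register $h_j$ after Step 3;
* $\mathrm{Geo}(\varepsilon)$ for the $N$ registers produced in each block by Step 5;
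* the uniform law for the registers $o_p$;
* a point mass at zero for all other symbols in the squares, which are zero w.o.p.

The tails of the last row and the symbols outside complete squares contribute an amount bounded independently of $n$. We ignore them, together with the first square.

After Step 3, the cost of a register $h_j$ in row $i+1$ exceeds its earlier information by $\approx w+\varepsilon h_j(e^{c_i/k}-1)$. Here $h_j$ denotes the earlier content. It is independent of $c_i$, and $\mathbb E[\varepsilon h_j]\approx1$. By (7), the expected excess over a row is at most
$$kw+\mathbb Ec_i+O(L^2/k).$$
By stationarity, $\mathbb Ec_i$ is the same in every row.

The registers produced by Step 5 cost $\approx\Psi'(u'_j)+\imath(K_j)$. The registers $o_p$ cost $O(d\ln^3L)$ per square. Summing over the $k$ rows and using (7), the expected cost of a square is at most
$$k\bar D+\sum_j\mathbb E\Psi'(u'_j)+O(L^2)=k^2LH+\mathbb E\sum_j\big(\Psi'(u'_j)-\Psi(u_j)\big)+O(L^2).$$

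As vectors on the square, $\varepsilon u'\approx\mathbf M(\varepsilon u)$. By the spectrum of (5), the linear terms of $\Psi'$ and $\Psi$ cancel in the sum, since $\sigma(2d-1)=a$. The quadratic terms leave
$$\frac{(2d-1)^2-1}{2k^2}\Big(\sum_j\varepsilon u_j\Big)^2,$$
whose expectation is $O(d^2)=O(L)$. The redundancy is therefore $O(L^2)$ per square of $k^2L$ symbols, that is, $O(L^{1-2\alpha})$ per symbol.

It remains to count inputs. After Step 1, each register depends on at most $L+\kappa$ source symbols. The outputs of Steps 2 and 3 depend on two consecutive rows and one state. By (8), each output of Step 4 depends on $O(dk)$ registers from Step 1. Step 5 acts within a block. Hence, on all input words, every output depends on $O(dkL)=O(L^{\alpha+3/2})$ inputs.

Taking the largest $L$ allowed by $r$ gives
$$\delta(r)=O\big(r^{-(2\alpha-1)/(\alpha+3/2)}\big).$$
Since $\alpha$ is arbitrary, $\delta(r)\le r^{-2+o(1)}$. With Section IV-B, this proves Theorem 2. ∎

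Finally, suppose $\rho<1$. Take $U=V$ and $\Psi=0$, and omit the $u_j$, the packets, the $K_j$, and Steps 4 and 5. The analysis of Steps 1–3 is unchanged and gives redundancy $O(L/k^2)$ per symbol. Each output now depends on a window of $O(kL)$ positions. This proves the last assertion of Theorem 1. ∎

## VII. Applications

### A. Distributed Source Coding

In the architecture of [2, Sec. VI-C], a local invertible transformation is followed by a separate entropy coder for each component. The least rate per component is asymptotically $H+\delta_{\rm adj}(r)$ with adjacent connections, and $H+\delta(r)$ with free connections.

Suppose $\rho>1$ and the allowed excess rate is $\gamma\to0$. Then the required window length is asymptotic to $(\sqrt\rho-1)^2/(2\gamma)$. With free connections, $\gamma^{-1/2+o(1)}$ inputs per component are necessary and sufficient.

### B. Predictive Coding

For $q=2$ the threshold is explicit. Let $p\le\frac12$ and $\theta=\ln\frac{1-p}p$. A Bernoulli($p$) variable has varentropy $p(1-p)\theta^2$. Its derivative with respect to the entropy is $\theta\tanh(\theta/2)-2$, which decreases as the entropy grows. So the curve is concave, and $V_*=p(1-p)\theta^2$ at the value of $p$ with binary entropy $H$.

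Consider the first order chain with $P(1\mid0)=0.1$ and $P(0\mid1)=0.5$. To three decimals, $H=0.386$, $V=0.608$ and $V_*=0.409$, so $\rho$ is about $1.49$.

Every predictor errs with probability between $1/6$ and $5/6$. Coding the prediction errors componentwise therefore wastes at least $0.064$ nats per symbol, however long the memory of the predictor. The best window of length $r$ wastes about $0.024/r$ for large $r$, and the best choice of $r$ free connections wastes $r^{-2+o(1)}$.

## VIII. Conclusion

For every Markov source with $\rho>1$, we determined the leading term of the constrained ICA redundancy with adjacent inputs, and its exponent with arbitrary inputs. We also showed that the order of the adjacent redundancy changes at $\rho=1$.

For $\rho\le1$ we give only upper bounds, and the exact order remains open. So does the $r^{o(1)}$ factor in Theorem 2. Our constructions are asymptotic and use functions that vary with the position. We make no claim about their computational cost.

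## Appendix

**Proof of Lemma 4.** Devote a small fixed fraction of the coordinates to independent pairs, whose two members have laws proportional to $(2,1,\dots,1)$ and $(3,1,\dots,1)$. The information of a pair is nonlattice. By (P), choose the other coordinates so that $J=-\ln Q_L$ has mean $LH+O(1)$ and variance $LU+O(1)$. Put
$$\mathcal R(y)=\#\{J\le y\}=\mathbb E\big[e^J\mathbf 1\{J\le y\}\big].$$
Every word of rank at most $\mathcal R(y)$ has $J\le y$.

Stone's local limit theorem [15] concerns a sum of $n'$ i.i.d. nonlattice variables with finite variance. It states that the probability of an interval of fixed length equals the corresponding normal probability up to $o(n'^{-1/2})$, uniformly in the position of the interval. Apply it to the pairs, and average over the remaining coordinates using the central limit theorem. The same estimate then holds for $J$. Summing over short intervals below $y$ gives, uniformly for $y=LH+O(\sqrt L)$,
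$$\ln\mathcal R(y)\ge y-\tfrac12\ln(2\pi LU)-\frac{(y-LH)^2}{2LU}-o(1).$$
This proves the assertion for bounded $z$.

For the uniform bound, let $|y-LH|\le c_0L$ with $c_0$ small, and let $b_1$ be a large constant. Tilt $Q_L$ by $e^{\theta J}$ so that $J$ has mean $y-b_1$. For $|\theta|\le1$ the tilted variance is of order $L$. So $|\theta|=O((1+|y-LH|)/L)$, and the relative entropy of the tilted law from $Q_L$ is $D=O(L\theta^2)$.

By the Berry–Esseen theorem, the event $y-2b_1\le J\le y$ has tilted probability at least $L^{-1/2}$. Each word in it has tilted probability at most $e^{-y+3b_1+D}$. Hence, for a constant $C_0$,
$$\ln\mathcal R(y)\ge y-\tfrac12\ln L-C_0\big(1+(y-LH)^2/L\big).$$
If $|z|\le c_1\sqrt L$ with $c_1$ small, then $y=\Lambda+\frac12\ln L+5C_0(1+z^2)$ satisfies $\mathcal R(y)\ge e^\Lambda$. For larger $|z|$, use $\Lambda\ge0$ and $J=O(L)=O(z^2)$. ∎

**Proof of Lemma 5.** Condition on $s,s'$, and put
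$$A=\frac{I_j-\mathbb EI_j}{\sqrt L},\qquad A'=\frac{\Psi(u)-\mathbb E\Psi(u)}{\sqrt L}.$$
Uniformly over the support of $u$, we have $A'=\sqrt{V-U}\,\varepsilon u+o(1)$. Also $\Psi$ is injective there, since $a>\ln L$ for large $L$.

By Strassen's theorem [16], centered variables admit a coupling with $\mathbb E[A\mid A']=A'$ if $\mathbb E(A'-y)_+\le\mathbb E(A-y)_+$ for all real $y$. Equivalently, we need
$$\mathbb E(\pm A'-y)_+\le\mathbb E(\pm A-y)_+\quad\text{for both signs and all } y\ge0 .$$
Suppose this fails along a sequence $L\to\infty$, at points $y_L$. Pass to a subsequence on which $y_L$ converges in $[0,\infty]$.

If the limit is finite, the two sides converge to their values for normal laws with variances $V-U$ and $V$. The inequality is strict in the limit, a contradiction.

If $y_L\to\infty$, then $y_L=O(\ln L)$, since otherwise the left side vanishes. The left side is at most $\exp\big(-(1+o(1))y_L^2/(2(V-U))\big)$. By (M2), the right side is at least
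$$P(\pm A>y_L+1)=\exp\big(-(1+o(1))y_L^2/(2V)\big).$$
This is again a contradiction. ∎

**Proof of Lemma 6.** Put $\zeta=\Psi'(u)-b$. Each moment of $\zeta$ is bounded uniformly in $L$. We first find an independent variable $\omega$, with $|\omega-N|\le N^{0.6}$, such that $\zeta+\omega$ is negligibly far in total variation from the Gamma law with shape $N$.

Let $p_N$ be the density of that law. Then $p'_N=p_{N-1}-p_N$ and $\|p'_N\|_1=2\max p_N=O(N^{-1/2})$. Writing $p_N$ as a convolution of $j$ Gamma densities gives $\|p_N^{(j)}\|_1=O(N^{-j/2})$ for fixed $j$.

Define $\beta_j$ by the formal identity
$$\sum_j\beta_jy^j=\Big(\sum_j\mathbb E(-\zeta)^j\,\frac{y^j}{j!}\Big)^{-1}.$$
Then $\beta_0=1$, and each $\beta_j$ is bounded in $L$. Fix $M$ and let $\tilde p=\sum_{j<M}\beta_jp_N^{(j)}$. Taylor's formula gives
$$\big\|\mathbb E\,\tilde p(\cdot-\zeta)-p_N\big\|_1=O(N^{-M/2}).$$

On $|y-N|\le N^{0.6}$ we have $p_{N-i}/p_N\to1$ uniformly, for fixed $i$. So $p_N^{(j)}=o(p_N)$ there for $1\le j<M$, and $\tilde p$ is positive. Outside this interval $|\tilde p|$ has negligible integral, by the Gamma tail bound. Restrict $\tilde p$ to the interval and normalize it. Letting $M$ grow sufficiently slowly with $L$ gives the required $\omega$.

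Round $\omega$ to a multiple of $\varepsilon$. Discard the values of probability less than $\varepsilon^2$, whose total mass is negligible, and renormalize. Let $K$ consist of $\omega$ and a uniform integer with $\lceil P(\omega)e^{Nw-b+\omega}\rceil$ possible values. Since $b=o(Nw)$, we have $\imath(K)\approx Nw-b+\omega$. This gives the stated bounds on $K$, and
$$\imath(u,t',K)\approx Nw+\zeta+\omega .$$
The information of $N$ independent $\mathrm{Geo}(\varepsilon)$ registers can be coupled, w.o.p. and up to a negligible error, to $Nw$ plus a Gamma variable with shape $N$. Lemma 1 completes the proof. ∎
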